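# Completeness of Fractional Powers with an Interior Accumulation Point: A Real-Variable Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\nu$ be a probability law on $\mathbb R$ with finite absolute moments of all positive orders below $2s_0$, and let $A\subset(0,s_0)$ have an accumulation point in $(0,s_0)$. Zabolotnii proved that, for symmetric $\nu$, the functions $1$, $|x|^a$ and $\operatorname{sgn}(x)|x|^a$, $a\in A$, span a dense subspace of $L^2(\nu)$. His proof continues a Mellin transform through a complex strip and then applies the uniqueness theorem for Fourier transforms. We give a short direct proof that needs neither complex analysis nor Fourier analysis, and does not assume symmetry. It consists of two Taylor expansions and the Weierstrass theorem on a compact interval, applied in the bounded variable $\sin(t\log x)/t$. We also show that accumulation at the endpoint $0$ suffices when $\nu$ has a finite negative moment off the origin, and that it does not suffice in general.

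**Keywords:** fractional powers; completeness; heavy tails; captured fraction; Weierstrass approximation.

**Mathematics Subject Classification (2020):** 41A30 (primary); 42C30; 44A60; 62F12.

## 1 Introduction

Under a heavy-tailed law only finitely many monomials are square-integrable, so polynomial expansions of a score or a log-likelihood cannot be refined indefinitely. Zabolotnii [11] uses fractional powers with bounded exponents instead. His Theorem 3 states that these are complete when the exponents accumulate inside the admissible range. That is the principal new theorem of [11], whose Theorems 1 and 2 record classical exponential-family and Gaussian identities, and it is the theorem we reprove.

**Thesis.** With $y=\log x$, an accumulation point $c$ of the exponents puts every function $x^cy^k$ in the closed span. The obstacle to applying the Weierstrass theorem is that $y$ is unbounded. We replace $y$ by

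$$u_t=\frac{\sin(ty)}{t}.$$

For small $t$ this function has a Taylor series that converges in the relevant norm. It is bounded, so we may multiply by it repeatedly without any further estimate. And it tends to $y$ as $t\downarrow0$. These three properties give the theorem.

**Relation to prior work.** For symmetric laws the statement is from [11], and closely related uniqueness theorems are older (§2). What we offer is the proof. The argument in [11] passes to an orthogonal complement, shows that a Mellin integral is holomorphic on a strip, applies the identity theorem there, and invokes Fourier uniqueness for a complex measure. The proof below uses none of these steps. Apart from basic integration theory, the only theorem it cites is the Weierstrass theorem.

**Contributions.**

- **C1.** A real-variable proof of completeness for exponents with an interior accumulation point, for symmetric and non-symmetric laws alike (Theorem 1), with the resulting convergence of the captured fraction (Corollary 1).
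- **C2.** The same proof for polynomials under an exponential moment, and for accumulation at $0$ under a negative moment (Propositions 1 and 2).
- **C3.** A correction to the closing sentence of [11, Theorem 3], which names $s_0$ as the only endpoint where accumulation can be insufficient. The endpoint $0$ must be included as well (Proposition 3).

## 2 Related work

**Fractional moments and Müntz systems.** Lin [6] characterized positive random variables by sequences of fractional moments, and Chareka [3] proved uniqueness for bilateral Laplace transforms known on an interval. For exponents with a finite accumulation point, the customary density proof combines duality with analytic functions; see Pinkus [9, Example 5.2] for a compact interval. Lin and Dou [7, Theorem B] give von Golitschek's constructive proof of Müntz's theorem for unbounded exponents, but use analytic functions and Mellin uniqueness for bounded ones.

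**Polynomial and trigonometric closures.** The closest work in spirit is that of de Jeu [4]. He shows in great generality that the polynomial, trigonometric and compactly supported smooth multiples of a suitable function have the same closure. His tools are Fourier analysis and quasi-analytic classes. Steps 2 and 3 below obtain an inclusion of this kind, for an exponential weight, without those tools.

**Borrowed ideas.** Step 1 is the usual proof that the zeros of a nonzero power series cannot accumulate at its center. Step 2 is the invariant-subspace form of a familiar device, which appears in the stepwise extension of a characteristic function from its moments [1, Theorem 30.1] and in Nelson's analytic vectors [8]. Applying the Weierstrass theorem after a bounded substitution goes back to Lerch [5], who treated the one-sided Laplace transform. I do not know of an earlier proof that uses the substitution $\sin(ty)/t$ in this way, although an argument this elementary may have been noticed before.

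## 3 The setting

Let $\nu$ be a Borel probability measure on $\mathbb R$, let $X$ have law $\nu$, and let $\|\cdot\|$ be the norm of the real space $L^2(\nu)$. Write $\mathring z=z-\mathbb E_\nu z$.

**Definition 1 (Captured fraction [11]).** For a nonconstant $z\in L^2(\nu)$ and a finite-dimensional space $V_m$ of centered functions, with orthogonal projection $P_{V_m}$,

$$\kappa_m(z;\nu)=\frac{\|P_{V_m}\mathring z\|^2}{\|\mathring z\|^2}.$$

**Standard facts.** The Weierstrass theorem says that a continuous function on a compact interval is a uniform limit of polynomials. From integration theory we use dominated convergence and two other facts:

- A pointwise convergent series whose terms have summable norms converges in $L^2(\nu)$ to its pointwise sum.
- For a finite Borel measure on an open interval, the continuous functions with compact support in that interval are dense in $L^2$.

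## 4 Completeness

**Theorem 1 (Completeness of the fractional system).** *Let $s_0>0$ and suppose that $\mathbb E|X|^{2s}<\infty$ for $0<s<s_0$. If $A\subset(0,s_0)$ has an accumulation point $c\in(0,s_0)$, then*

$$\operatorname{span}\{1,\ |x|^a,\ \operatorname{sgn}(x)|x|^a:\ a\in A\}$$

*is dense in $L^2(\nu)$.*

*Proof.* Let $M$ be the closure of this span. We first work on $x>0$, extending all functions by zero to $x\le0$. With this convention, $x^a=\frac12\big(|x|^a+\operatorname{sgn}(x)|x|^a\big)\in M$ for $a\in A$.

Put $y=\log x$ and $w_k=x^cy^k/k!$ for $k\ge0$. Choose $\varepsilon>0$ with $c\pm\varepsilon\in(0,s_0)$. Since $(\varepsilon|y|)^k/k!\le e^{\varepsilon|y|}\le x^{\varepsilon}+x^{-\varepsilon}$,

$$\|w_k\|\le C\varepsilon^{-k},\qquad C=\|x^{c+\varepsilon}+x^{c-\varepsilon}\|<\infty. \tag{1}$$

*Step 1: every $w_k$ lies in $M$.* Suppose that $w_j\in M$ for all $j<k$. If $c+h\in A$ and $0<|h|<\varepsilon$, then $x^{c+h}=\sum_{j\ge0}h^jw_j$, and by (1) the series converges in norm. So $M$ contains

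$$h^{-k}\Big(x^{c+h}-\sum_{j<k}h^jw_j\Big)=w_k+\sum_{j\ge1}h^jw_{k+j}.$$

By (1), the last sum tends to zero in norm as $c+h\to c$ within $A$. Hence $w_k\in M$.

*Step 2: the closed span $W\subset M$ of the $w_k$ is invariant under multiplication by $\sin(ty)$ for $0<t<\varepsilon$.* The sine series gives

$$w_k\sin(ty)=\sum_{j\text{ odd}}(-1)^{(j-1)/2}\binom{k+j}{k}\,t^j\,w_{k+j}.$$

By (1), the $j$th term has norm at most $C\varepsilon^{-k}(k+j)^k(t/\varepsilon)^j$, which is summable in $j$. Thus $w_k\sin(ty)\in W$. Multiplication by $\sin(ty)$ is a bounded operator, so it maps all of $W$ into $W$.

*Step 3: $x^cf(y)\in W$ for every bounded continuous $f:\mathbb R\to\mathbb R$.* Let $u_t=\sin(ty)/t$. Applying Step 2 repeatedly to $w_0=x^c$ shows that $x^cP(u_t)\in W$ for every polynomial $P$. Since $|u_t|\le1/t$, the Weierstrass theorem on $[-1/t,1/t]$ gives $x^cf(u_t)\in W$. As $t\downarrow0$ we have $u_t\to y$ pointwise, so dominated convergence gives $x^cf(y)\in W$.

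Every continuous $\phi$ with compact support in $(0,\infty)$ has the form $x^cf(y)$, with $f(y)=e^{-cy}\phi(e^y)$. Hence $M$ contains every element of $L^2(\nu)$ that vanishes off $(0,\infty)$. The same argument with $-x$ in place of $x$ covers $(-\infty,0)$. Finally, $\mathbf 1_{\{0\}}=1-\mathbf 1_{(0,\infty)}-\mathbf 1_{(-\infty,0)}\in M$, so $M=L^2(\nu)$. $\square$

The proof never uses the inner product. It therefore holds unchanged in $L^p(\nu)$, $1\le p<\infty$, provided $\mathbb E|X|^{ps}<\infty$ for $0<s<s_0$.

**Corollary 1 (Full capture).** *Under the hypotheses of Theorem 1, let $V_1\subset V_2\subset\cdots$ be finite-dimensional spaces of centered functions in $L^2(\nu)$. Suppose their union contains the centered versions of $|x|^{a_i}$ and $\operatorname{sgn}(x)|x|^{a_i}$ for a sequence of distinct $a_i\in A$ converging to $c$. Then $\kappa_m(z;\nu)\uparrow1$ for every nonconstant $z\in L^2(\nu)$.*

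*Proof.* Apply Theorem 1 to the set $\{a_i\}$. Centering is continuous and annihilates constants, so $\mathring z$ lies in the closure of $\bigcup_mV_m$. Therefore

$$1-\kappa_m(z;\nu)=\operatorname{dist}(\mathring z,V_m)^2/\|\mathring z\|^2\downarrow0.\qquad\square$$

Theorem 1 and Corollary 1 contain the density and convergence assertions of [11, Theorem 3]. They apply in particular to a regularly varying tail of index $\alpha>0$, with $s_0=\alpha/2$, and to any $A$ dense in $(0,s_0)$.

## 5 Consequences and the endpoint zero

**Light tails.** The classical companion result, quoted in [11, Proposition 4], comes from the same argument.

**Proposition 1 (Polynomials under an exponential moment).** *If $\mathbb Ee^{2\varepsilon|X|}<\infty$ for some $\varepsilon>0$, then the polynomials are dense in $L^2(\nu)$.*

*Proof.* Work on the whole line with $y=x$ and $w_k=x^k/k!$. Then (1) holds with $C=\|e^{\varepsilon|x|}\|$. Steps 2 and 3, with the factor $x^c$ replaced by $1$, show that the closure of the polynomials contains every bounded continuous function. $\square$

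**Accumulation at zero.** Theorem 3 of [11] ends by saying that failure of completeness requires accumulation at $s_0$ alone. What the interior criterion implies is that an incomplete system has no accumulation point other than $0$ or $s_0$. Whether $0$ can be excluded depends on the law.

**Proposition 2 (Zero suffices under a negative moment).** *Assume the moment condition of Theorem 1, and suppose that $\mathbb E\big[|X|^{-\eta};X\ne0\big]<\infty$ for some $\eta>0$. Then the conclusion of Theorem 1 also holds when $A\subset(0,s_0)$ accumulates at $0$.*

*Proof.* Take $c=0$ and $0<\varepsilon<\min(s_0,\eta/2)$. The constant $C$ in (1) is finite, and the rest of the proof is unchanged. $\square$

The negative moment exists whenever $\nu$ has a bounded density near the origin. For such laws, which include the Student and Cauchy laws, the closing sentence in [11] is therefore correct for every infinite $A$. In general it is not. The following example uses an oscillating logarithm, in the manner of Stieltjes's indeterminate moment problems [10]. The analogous failure for exponents tending rapidly to zero is known in Müntz theory on an interval [2].

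**Proposition 3 (Zero does not suffice in general).** *For every $\alpha>0$ there are a symmetric law $\nu$ with a Pareto tail of index $\alpha$ and a set $A\subset(0,\alpha/2)$, whose only accumulation point is $0$, such that the span in Theorem 1 is not dense.*

*Proof.* Let $b_k=(-1)^k\operatorname{Im}\binom{1+i}{k}$, so that $b_0=0$ and $b_1=-1$. For $k\ge2$,

$$|b_k|\le\left|\binom{1+i}{k}\right|=\frac{\sqrt2}{k(k-1)}\prod_{j=1}^{k-2}\big(1+j^{-2}\big)^{1/2}=O(k^{-2}).$$

Taking imaginary parts in the binomial series for $(1-u)^{1+i}$ gives

$$\sum_{k\ge1}b_ku^k=(1-u)\sin\log(1-u),\qquad 0\le u<1. \tag{2}$$

Letting $u\uparrow1$ shows that $\sum_kb_k=0$.

Place mass $|b_k|$ at each of the points $\pm e^{-k}$, $k\ge1$, add the density $|x|^{-1-\alpha}$ on $|x|>1$, and normalize to obtain $\nu$. Define $g(\pm e^{-k})=\operatorname{sgn}b_k$ and $g=0$ elsewhere. Then $g$ is a nonzero element of $L^2(\nu)$. It is orthogonal to odd functions by symmetry, and to constants because $\sum_kb_k=0$.

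The inner product of $g$ with $|x|^a$ is a constant multiple of (2) at $u=e^{-a}$. It vanishes at $a_n=-\log(1-e^{-\pi n})$, $n\ge1$, and these numbers decrease to $0$. Take $A=\{a_n:a_n<\alpha/2\}$. $\square$

## 6 Limitations

**No rate.** The proof gives no useful bound on how fast $\kappa_m$ tends to one, and it does not address the conditioning of the Gram matrices.

**The upper endpoint.** Estimate (1) needs finite moments on both sides of $c$. Sets of exponents that accumulate only at $s_0$ are not treated here, nor are they in [11].

## 7 Conclusion

Completeness of the fractional system with an interior accumulation point follows from the single estimate (1). The exponential series produces the functions $x^c(\log x)^k$, the sine series produces a bounded multiplier of their closed span, and the Weierstrass theorem then supplies all compactly supported continuous functions on each half-line.
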